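# Time Lower Bounds for Diameter in the Streaming and Sliding-Window Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the time needed to maintain an $\epsilon$-approximation of the diameter of a stream of points in fixed dimension $d\ge2$. We work in the cell-probe model with cells of $\Theta(\log\frac1\epsilon)$ bits. Our main result is that an algorithm with constant amortized time per point needs time $\epsilon^{-(d-1)/2}/\mathrm{polylog}\frac1\epsilon$ to report the diameter. In this model the bound is optimal up to the polylogarithmic factor. If queries are polynomially faster than that, then insertions need time $\Omega(\log\frac1\epsilon/\log\log\frac1\epsilon)$ in the worst case. For amortized time we prove the same bound when $d\geq 3$, and its square root when $d=2$. Amortization is counted from the empty stream. The lower bounds allow randomization and unrestricted space, use no deletions, and carry over to sliding windows of width at least $\epsilon^{-(d-1)/2}$.

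## 1 introduction

A summary of a data stream has to be updated as fast as the data arrive, and consulted whenever an answer is wanted. For geometric streams, much is known about the size of such summaries. Far less is known about the time that these two tasks require.

Feigenbaum, Kannan and Zhang [8] describe two ways to approximate the diameter of a planar stream. The first projects each point onto $O(1/\sqrt\epsilon)$ lines. It can keep its answer ready, but every insertion visits every line. The second, their sector algorithm, handles a point in $O(1)$ time, but obtains its answer by examining $O(1/\epsilon)$ sectors. The dependence on $\epsilon$ has thus moved from insertions to queries. We ask whether it can be removed from both.

It cannot. Fix $d\ge 2$ and let $M=\epsilon^{-(d-1)/2}$. Suppose that an algorithm with cells of $w\ge\log\frac1\epsilon$ bits has insertion time $t_u$ and query time $t_q$. We prove the following bounds.

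| Setting | Lower bound |
|---|---|
| $d\ge2$, time per operation | $t_q\ge M/w^{O(t_u)}$ |
| $d\ge3$, amortized time | $t_q\ge M/w^{O(t_u)}$ |
| $d=2$, amortized time | $t_q\ge M/w^{O(t_u^2)}$ |

A summary of $O(M)$ points can be maintained with $O(1)$ amortized probes per insertion. So when $w=\mathrm{polylog}\frac1\epsilon$, constant insertion time forces a query to cost nearly as much as reading that entire summary, however much memory is available.

We also obtain two related results in the plane. Maintaining the exact diameter of $n$ points with $O(\log^2n)$-bit coordinates, under insertions alone and with cells of that size, takes amortized time $\Omega(\log n/\log\log n)$. For sliding windows of width $\lceil\epsilon^{-1/4}\rceil$, the time per operation must grow with $1/\epsilon$ even when averaged over arbitrarily long streams, if $w=\mathrm{polylog}\frac1\epsilon$.

The main obstacle is amortization. The hard instances that we start from need updates to be undone, and a stream never takes a point back. We use curvature in place of deletion. As the diameter grows, the sphere of that radius around a new point becomes flatter, so an old point that used to lie outside such spheres comes to lie inside them. By placing each point suitably, we can choose when this happens.

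Section 2 gives the model and earlier work, and Section 3 records two upper bounds. Section 4 contains the geometric construction. Section 5 proves the lower bounds, and Section 6 lists what remains open.

## 2 models and related work

We use the *cell-probe model* [16]. Memory consists of $2^w$ cells of $w$ bits. An operation either inserts a point or asks for the diameter. It starts knowing only its argument, and its cost is the number of cells it reads or writes. Computation is free, as are fresh coins and a random string fixed at the start. The initial memory may depend on that string.

Logarithms are binary. We assume $\epsilon\le\frac14$ and $w\ge\log\frac1\epsilon$. Hidden constants may depend on $d$.

An algorithm is an *$\epsilon$-approximation* if, for every fixed sequence of operations, each query returns a value between $1-\epsilon$ and $1+\epsilon$ times the diameter with probability at least $2/3$. In the *streaming model* this is the diameter of all inserted points. In the *sliding-window model* it is the diameter of the last $n$. Our lower bounds need correctness only for points of the grid $G_\epsilon=\epsilon\mathbb Z^d\cap[-3,3]^d$, whose coordinates have $O(\log\frac1\epsilon)$ bits.

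Let $t_u,t_q\ge1$. An algorithm has

1. *per-operation times* $(t_u,t_q)$ if, in every sequence, each insertion has expected cost at most $t_u$ and each query has expected cost at most $t_q$;
2. *amortized times* $(t_u,t_q)$ if every sequence of $a$ insertions and $b$ queries, starting from the empty stream, has expected cost at most $at_u+bt_q$.

Worst-case time bounds are a special case of (1).

The lower bounds of [8] concern space. Chan and Sadjad [6] improved the space of the sliding-window algorithm. Later streaming summaries [1, 5, 9] support fast insertions and maintain a small point set from which the diameter can then be computed. Larsen, Nelson and Nguyen [11] proved update-time lower bounds for other streaming problems, for turnstile algorithms with nonadaptive probes. We know of no earlier superconstant cell-probe lower bound for the diameter of an insertion-only point set in fixed dimension.

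Our proof builds on several known ideas.

- The underlying tree problem is the marked ancestor problem of Alstrup, Husfeldt and Rauhe [2].
- Pătraşcu [13] derived its hardness from lopsided set disjointness, using a butterfly graph and a tree of versions. We use his encoding. His reduction loses a $\log\log$ factor, which Larsen, Starup and Steensgaard [12] removed. See also the certificates of Wang and Yin [15].
- Pătraşcu and Thorup [14] showed, for graph connectivity, that fast updates can force nearly linear query time. We borrow their device of packing many insertions into one test.
- Testing distances between nearly antipodal points comes from [8]. Outgrowing old gadgets instead of deleting them is familiar from conditional lower bounds for partially dynamic graphs [7].

Ko [10] recently derived dynamic lower bounds from disjointness, including one for the diameter of a weighted graph, which is a different problem.

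We add two things. One is the geometric expiry mechanism of Section 4. The other is a simulation that handles batches of insertions, amortization and two-sided error together. It does not yield a communication protocol, so we prove the required form of the disjointness bound, using the information method of [3, 13].

## 3 two upper bounds in the streaming model

The algorithms in this section combine standard tools. We include them as a yardstick for the lower bounds. Choose a symmetric set $U$ of $O(M)$ unit vectors such that every direction is within angle $\sqrt{2\epsilon}$ of a member of $U$.

> **Algorithm Buffered-Diameter**
>
> *Insert:* Append the point to the stored list. After every $\lceil M\rceil$ insertions, read the list and keep only one extreme point for each direction of $U$.
>
> *Query:* Read the list and return its diameter.

The list has the same extent as the stream in each direction of $U$. Its diameter is therefore at least $\cos\sqrt{2\epsilon}\ge1-\epsilon$ times the true one.

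In the plane we may also keep the list in an insertion-only farthest-neighbor structure, rebuilt whenever the list is pruned. The logarithmic method [4], applied to farthest-point Voronoi diagrams, gives amortized time $O(\log^2M)$. Each new point looks up its farthest stored point, and we remember the best pair seen. To check this, let $p,q$ realize the diameter, with $q$ arriving later, and let $u\in U$ be closest in angle to $p-q$. When $q$ arrives, some stored $p'$ satisfies $\langle p'-q,u\rangle\ge\langle p-q,u\rangle\ge(1-\epsilon)|p-q|$.

**Theorem 3.1** *Suppose that a point fits in $O(1)$ cells. In the cell-probe model there is a deterministic streaming $\epsilon$-approximation with $O(M)$ cells and amortized times $(O(1),O(M))$. For $d=2$ there is also one with amortized times $(O(\log^2\frac1\epsilon),O(1))$.*

## 4 making points expire without deletions

Fix integers $B\ge4$ and $h\ge1$. Write $[B]=\{0,\dots,B-1\}$ and $\alpha=8B$. Strings in $[B]^h$ serve both as *leaves* $z$ of a tree and as *rounds* $\tau$. Rounds are ordered lexicographically.

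A *mark* of level $j\in\{1,\dots,h\}$ is a pair $e=(v,\sigma)$ with $v\in[B]^j$ and $\sigma\in[B]^{h+1-j}$. It is *alive* in the rounds that have $\sigma$ as a prefix, and *expired* in all later rounds. It *blocks* $(z,\tau)$ if it is alive in round $\tau$ and $v$ is a prefix of $z$. Thus marks that cover many leaves have short lives.

We first represent marks by shrinking balls in a flat space. A *layout* with *margin* $g\in(0,1]$ consists of points $x_z,c_e$ in the unit ball, weights $b_e\in(0,1]$, and numbers $\lambda_\tau\in[\frac32,2]$. Put
$$\Phi(e,z,\tau)=\lambda_\tau b_e-|x_z-c_e|^2 .$$
Whenever $e$ is alive in round $\tau$, we require $\Phi\ge g$ if $e$ blocks $(z,\tau)$, and $\Phi\le0$ otherwise. The layout is *timed* if, in addition,

1. $\Phi(e,z,\tau)\le0$ whenever $e$ is expired in round $\tau$, and
2. $\lambda_{\tau'}-\lambda_\tau\ge g$ whenever $\tau'<\tau$.

**Claim 4.1** *There exist (a) a layout in $\mathbb R$ with margin $\alpha^{-3h}$, (b) a timed layout in $\mathbb R^2$ with margin $\alpha^{-4h}$, and (c) a timed layout in $\mathbb R$ with margin $\alpha^{-9h^2}$.*

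**Proof.** For an integer $\beta\ge8B$ and a string $y$, let $\langle y\rangle_\beta=\sum_i y_i\beta^{-i}\in[0,\frac18]$. For $y\in[B]^j$ and $z\in[B]^h$,
$$\begin{aligned}
0\le\langle z\rangle_\beta-\langle y\rangle_\beta&\le B\beta^{-j-1}\le\tfrac18\beta^{-j}&&\text{if $y$ is a prefix of $z$,}\\
|\langle z\rangle_\beta-\langle y\rangle_\beta|&\ge\tfrac78\beta^{-j}&&\text{otherwise.}
\end{aligned}\tag{1}$$
In the second case the difference is positive if $z$ comes after all extensions of $y$. Below, $e=(v,\sigma)$ has level $j$, and $m=h+1-j$.

(a) Take $\lambda_\tau=2$, $x_z=\langle z\rangle_\alpha$, $c_e=\langle v\rangle_\alpha$ and $b_e=\alpha^{-2j}/8$. By (1), $\Phi\ge(\frac14-\frac1{64})\alpha^{-2j}\geq\alpha^{-3h}$ if $v$ is a prefix of $z$, and $\Phi<0$ otherwise.

For (b) and (c), set
$$\lambda_\tau=2-\langle\tau\rangle_\alpha,\qquad \mu_e=2-\langle\sigma\rangle_\alpha-\tfrac12\alpha^{-m}\in[1,2].$$
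The number $\lambda_\tau$ drops by at least $\alpha^{-h}$ in each round. By (1),
$$\tfrac38\alpha^{-m}\le\lambda_\tau-\mu_e\le\tfrac12\alpha^{-m}\ \text{ if $e$ is alive},\qquad \lambda_\tau<\mu_e\ \text{ if $e$ is expired}.\tag{2}$$

(b) We put the leaves on a line and let each disk barely cross it. Take $b_e=\alpha^{m-2j}$, $x_z=(\langle z\rangle_\alpha,0)$ and $c_e=(\langle v\rangle_\alpha,\sqrt{\mu_eb_e})$. Then
$$\Phi=(\lambda_\tau-\mu_e)b_e-(\langle z\rangle_\alpha-\langle v\rangle_\alpha)^2 .$$
This is negative if $e$ is expired. If $e$ is alive, the first term lies between $\frac38\alpha^{-2j}$ and $\frac12\alpha^{-2j}$. By (1), $\Phi\ge\frac14\alpha^{-2h}$ when $e$ blocks $(z,\tau)$, and $\Phi<0$ otherwise. Finally, multiply all points by $\alpha^{-h/2}$ and all weights by $\alpha^{-h}$. This puts them in the required ranges and multiplies $\Phi$ by $\alpha^{-h}$.

(c) On the line, we cluster the leaves below $v$ very tightly and let the end of an interval pass over them. Take $\beta=\alpha^{h+2}$, $\ell=\frac14\beta^{-j}$, and
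$$x_z=\langle z\rangle_\beta,\qquad c_e=\langle v\rangle_\beta-\ell,\qquad b_e=\ell^2/\mu_e .$$
If $v$ is not a prefix of $z$, then $|x_z-c_e|\ge2\ell$ and $\lambda_\tau b_e\le2\ell^2$, so $\Phi<0$. If $v$ is a prefix of $z$, then
$$\ell^2\le(x_z-c_e)^2\le\ell^2(1+4B/\beta)^2\le\ell^2\left(1+\tfrac1{16}\alpha^{-h}\right).$$
By (2), an expired mark has $\lambda_\tau b_e<\ell^2$, so $\Phi<0$. A mark that is alive has $\lambda_\tau b_e\ge\ell^2(1+\frac3{16}\alpha^{-h})$, so $\Phi\ge\ell^2\alpha^{-h}/8\ge\alpha^{-9h^2}$. ∎

We now place $k$ copies of a layout on a sphere. Marks go on one side and leaves on the other. The decrease of $\lambda_\tau$ is produced by moving the leaves outward.

**Lemma 4.2** *Given a layout in $\mathbb R^{d-1}$ with margin $g$ and an integer $k\ge1$, there are points $p(i,e)$ and $q(i,z,\tau)$ in $\mathbb R^d$ for $1\le i\le k$, thresholds $D_\tau\in[2,3]$, and a gap $\gamma\le1$ with $\gamma=\Omega(g^2k^{-2/(d-1)})$, such that:*

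1. *All points have norm at most $2$. Any two $p$-points, and any two $q$-points, are at distance at most $2$.*
2. *Let $e$ be alive in round $\tau$. The distance $|p(i,e)-q(i',z,\tau)|$ is at least $D_\tau+\gamma$ if $i=i'$ and $e$ blocks $(z,\tau)$. Otherwise it is at most $D_\tau$.*

*If the layout is timed, then also:*

3. *If $e$ is expired in round $\tau$, then $|p(i,e)-q(i',z,\tau)|\le D_\tau$.*
4. *If $\tau'<\tau$, then $|p(i,e)-q(i',z,\tau')|\le D_\tau$ for every mark $e$.*

**Proof.** By a volume argument, there are unit vectors $u_1,\dots,u_k$ within distance $\frac18$ of a fixed unit vector, with pairwise distances at least $c_0k^{-1/(d-1)}$. Here $c_0\in(0,\frac14]$ depends only on $d$. Let
$$\theta=\tfrac14c_0\sqrt g\,k^{-1/(d-1)}\le\sqrt g/16 .$$
Identify $\mathbb R^{d-1}$ with $u_i^\perp$, and map its unit ball to the sphere by $\phi_i(x)=\theta x+\sqrt{1-\theta^2|x|^2}\,u_i$. The square root lies in $[1-\theta^2,1]$, so
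$$0\le|\phi_i(x)-\phi_i(x')|^2-\theta^2|x-x'|^2\le\theta^4.\tag{3}$$
In particular, $|\phi_i(x)-u_i|\le1.01\,\theta$. The $u_i$ are at least $4\theta$ apart, so $|\phi_i(x)-\phi_{i'}(x')|^2\ge3\theta^2$ for $i\ne i'$.

Put $\eta_e=\theta^2b_e/2$ and $\rho_\tau=1/(\lambda_\tau-1)\in[1,2]$. Define
$$p(i,e)=(1+\eta_e)\,\phi_i(c_e),\qquad q(i,z,\tau)=-\rho_\tau\,\phi_i(x_z),\qquad D_\tau=1+\rho_\tau .$$
All norms lie in $[1,2]$, and any two vectors $\phi_i(x)$, $\phi_{i'}(x')$ are within distance $\frac12$. This gives property 1.

Let $p=p(i,e)$ and $q=q(i',z,\tau)$, and drop subscripts. Expanding the square gives
$$F:=\frac{|p-q|^2-D^2}{\rho(1+\eta)}=2\eta\lambda\cdot\frac{1+\eta/(2+2\rho)}{1+\eta}-|\phi_i(c_e)-\phi_{i'}(x_z)|^2 .$$
The fraction on the right lies in $[1-\eta,1]$, and $2\eta\lambda=\theta^2\lambda b\le2\theta^2$. So $F<0$ when $i\ne i'$. When $i=i'$, (3) gives
$$\theta^2\Phi-2\theta^4\le F\le\theta^2\Phi .$$
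Hence $\Phi\le0$ implies $|p-q|\le D$. If $\Phi\ge g$, then $F\ge\theta^2g/2$. Since $|p-q|+D\le7$, we then get $|p-q|-D\ge\theta^2g/14=:\gamma$. This proves properties 2 and 3.

For property 4, note that $\rho_\tau-\rho_{\tau'}=(\lambda_{\tau'}-\lambda_\tau)\rho_\tau\rho_{\tau'}\ge g\ge\eta_e$. The distance in question is at most $1+\eta_e+\rho_{\tau'}\le D_\tau$. ∎

## 5 lower bounds

We start with the form of lopsided disjointness that we need. An input has $L$ *rows*. Row $r$ holds an element $s_r\in[B]$ and a set $T_r\subseteq[B]$, and it *intersects* if $s_r\in T_r$. Write $S=(s_r)$ and $T=(T_r)$. Let $\nu$ be the uniform distribution on inputs with no intersecting row. Under $\nu$ the rows are independent.

A *transcript* is a function $\Pi=\Pi_\omega(S,T)$ with values in a finite set, where $\omega$ is an independent random seed. It must have two properties.

1. For each $\omega$, the inputs that give any one value of $\Pi$ form a product set $\mathcal S\times\mathcal T$.
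2. The value of $\Pi$ determines bits $o_1,\dots,o_L$. If row $r$ intersects, then $\Pr_\omega[o_r=1]\ge\frac23$. If no row intersects, then $\Pr_\omega[o_r=0]\ge\frac23$ for each $r$.

**Lemma 5.1** *Let $\delta=10^{-4}$, and let $B$ exceed a suitable absolute constant. Under $\nu$, every transcript satisfies*
$$H(\Pi\mid T,\omega)>\delta L\log B\qquad\text{or}\qquad H(\Pi\mid\omega)>\delta L\sqrt B .$$

**Proof.** There are finitely many possible functions $\Pi_\omega$, so we may take $\omega$ to have finite range. Suppose that both inequalities fail.

*Isolating a row.* Let $W_r=(\omega,s_{<r},T_{>r})$. Independence of the rows and the chain rule give
$$\sum_rI(\Pi;s_r\mid T_r,W_r)\le\sum_rI(\Pi;s_r\mid\omega,s_{<r},T)\le H(\Pi\mid T,\omega),$$
$$\sum_rI(\Pi;T_r\mid s_r,W_r)\le\sum_rI(\Pi;T_r\mid\omega,S,T_{>r})\le H(\Pi\mid\omega).$$
So there is a row $r$ such that $s=s_r$, $A=T_r$ and $Z=(W_r,\Pi)$ satisfy
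$$I(Z;s\mid A)\le2\delta\log B,\qquad I(Z;A\mid s)\le2\delta\sqrt B.\tag{4}$$

Give row $r$ an arbitrary value $(s,A)$, and draw the other rows from $\nu$. Given $W_r$, the remaining variables $s_{>r}$ and $T_{<r}$ are independent. By the product property,
$$\Pr[Z=\zeta\mid s,A]=f_\zeta(A)\,\psi_\zeta(s)$$
for some nonnegative functions. We normalize $\psi_\zeta$ to be a probability measure on $[B]$.

Let $P_0$ be the distribution of $(Z,s,A)$ when $(s,A)$ is uniform subject to $s\notin A$. Define $P_1$ in the same way for $s\in A$. Then $P_0(\zeta,A)$ and $P_1(\zeta,A)$ are the same constant multiple of $f_\zeta(A)\psi_\zeta(A^c)$ and $f_\zeta(A)\psi_\zeta(A)$, respectively. Therefore
$$P_0\left[o_r=0,\ \psi_Z(A)>\tfrac25\right]\le\tfrac32P_1[o_r=0]\le\tfrac12 .$$
Since $P_0[o_r=0]\ge\frac23$, we get $P_0[\psi_Z(A^c)\ge\frac35]\ge\frac16$.

Let $V_\zeta=\{x:\psi_\zeta(x)>B^{-1/2}\}$, a set of size at most $\sqrt B$. One of the events
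$$E_1=\{\psi_Z(A^c\cap V_Z)\ge\tfrac1{20}\},\qquad E_2=\{\psi_Z(A^c\setminus V_Z)\ge\tfrac{11}{20}\}$$
has $P_0$-probability at least $\frac1{12}$. In both cases we use the standard inequality $\mathrm{KL}(P\|Q)\ge P(E)\log\frac1{Q(E)}-1$, valid for every event $E$.

*Case 1: $P_0(E_1)\ge\frac1{12}$.* Given $(Z,A)$, the element $s$ has law $\psi_Z$ conditioned on $A^c$. Hence $P_0[s\in V_Z]\ge\frac1{240}$. Let $Q$ keep $(Z,A)$ and redraw $s$ uniformly from $A^c$. Since $|A^c|$ has law $1+\mathrm{Bin}(B-1,\frac12)$,
$$Q[s\in V_Z]\le\sqrt B\cdot\mathbb E\,[1/|A^c|]\le2/\sqrt B .$$
Thus $I(Z;s\mid A)=\mathrm{KL}(P_0\|Q)\ge\frac1{240}\log(\sqrt B/2)-1$.

*Case 2: $P_0(E_2)\ge\frac1{12}$.* Let $Q$ keep $(Z,s)$ and redraw $A$ uniformly among the sets that avoid $s$. We have $\sum_{x\notin V_\zeta}\psi_\zeta(x)^2\le B^{-1/2}$. For fixed $\zeta$ and a uniform $A\subseteq[B]$, Hoeffding's inequality therefore bounds the probability of $E_2$ by $e^{-\sqrt B/200}$. Conditioning on $s\notin A$ at most doubles this. Thus $I(Z;A\mid s)=\mathrm{KL}(P_0\|Q)\ge\frac1{12}(\sqrt B/200-1)-1$.

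For large $B$, either case contradicts (4). ∎

We next turn a fast diameter algorithm into a transcript of small entropy. Let $C$ be a sufficiently large absolute integer constant. Given integers $1\le t\le w$ and $k\ge1$, set
$$h=Ct,\qquad B=(Cw)^3,\qquad N=B^h,\qquad L=khN.\tag{5}$$

**Lemma 5.2** *Suppose that Lemma 4.2, with these parameters, gives a gap $\gamma\ge10\sqrt d\,\epsilon$. Then no $\epsilon$-approximation for streams of at most $2LB$ points of $G_\epsilon$ satisfies either of the following.*

*(i) It has per-operation times $(t,kt)$.*

*(ii) The layout is timed, and every sequence of at most $2LB$ insertions and at most $hBN$ queries has expected cost at most $8LBt$.*

*This remains true if the origin is counted as an extra point of every stream.*

**Proof.** Suppose that such an algorithm exists. We round each point of Lemma 4.2 to $G_\epsilon$ before inserting it, which changes distances by at most $\sqrt d\,\epsilon$. By the assumption on $\gamma$, comparing a correct answer with $D_\tau+\gamma/2$ tells whether the unrounded diameter is at most $D_\tau$ or at least $D_\tau+\gamma$. The origin is within distance $2\le D_\tau$ of every point, so it does not affect this test.

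*Step 1: histories.* Let $\mathcal M$ be any set of pairs $(i,e)$. A *batch* for round $\tau$ chooses leaves $z^1,\dots,z^k$, inserts the $k$ points $q(i,z^i,\tau)$, and makes one query. The batch is *clear* if there is no $(i,e)\in\mathcal M$ such that $e$ blocks $(z^i,\tau)$.

For every round we construct a sequence of operations $X_\tau$, called its *history*. It depends on $\mathcal M$ and the algorithm, but not on the coins. Execute the histories so that common prefixes use the same coins. The *table* maps a pair (address, $\tau$) to the content of that cell after $X_\tau$, or to $\bot$ if $X_\tau$ never wrote it. Order the pairs by address and then by round. A *run* is a maximal interval on which the table is constant.

The histories will have three properties.

- **(H1)** After $X_\tau$ and any batch for round $\tau$, the unrounded diameter is at most $D_\tau$ if the batch is clear, and at least $D_\tau+\gamma$ otherwise.
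- **(H2)** Let $\kappa_\tau$ be the largest expected cost of a clear batch executed after $X_\tau$, or $0$ if there is none. Then $\sum_\tau\kappa_\tau\le8L/C$.
- **(H3)** The expected number of runs is at most $1+16LBt$.

Note that $|\mathcal M|\le khB^{h+1}=LB$.

In case (i), $X_\tau$ inserts the points $p(i,e)$ for those $(i,e)\in\mathcal M$ with $e=(v,\sigma)$ alive in round $\tau$. It takes them in order of increasing length of $\sigma$, with ties broken in a fixed way. Properties 1 and 2 of Lemma 4.2 give (H1). Since $\kappa_\tau\le2kt$, (H2) holds. The histories form a tree in which each member of $\mathcal M$ is inserted once, so the expected total number of writes is at most $LBt$.

In case (ii), we build one long sequence, round by round. In round $\tau$, first insert $p(i,e)$ for the members of $\mathcal M$ that become alive in this round. If no clear batch exists, let $X_\tau$ be the sequence so far. Otherwise, do the following $hB$ times: append a clear batch whose expected cost at that position is largest. Let $X_\tau$ be the prefix that ends just before the cheapest of these $hB$ batches, as measured by expected cost.

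Now $X_\tau$ contains every member of $\mathcal M$ that is alive in round $\tau$. Its other points come from expired marks, batches of earlier rounds, and clear batches of round $\tau$. So properties 1–4 give (H1). The whole sequence has at most $2LB$ insertions and $hBN$ queries, so its expected cost is at most $8LBt$. Round $\tau$ contributes at least $hB\kappa_\tau$ to this cost, which gives (H2).

In both cases, the rounds whose histories include a given write form an interval. Each write therefore creates at most two boundaries between runs. This gives (H3).

*Step 2: encoding the rows.* This step follows [13]. A *switch* is a tuple $(i,j,v,\sigma)$ with $1\le i\le k$, $1\le j\le h$, $v\in[B]^{j-1}$ and $\sigma\in[B]^{h-j}$. There are $L/B$ switches. Assign $B$ rows to each switch, and index them locally by $y\in[B]$.

Within a switch, sort the elements $s_y$ into $a_0\le\dots\le a_{B-1}$. Let $\pi$ be the permutation with $a_{\pi(y)}=s_y$, with ties broken by index. Let $\mathbf a$ be the list of the sorted sequences of all switches. It depends only on $S$, and it takes at most $\binom{2B-1}{B}^{L/B}\le4^L$ values.

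We define $\mathcal M$ from $T$ and $\mathbf a$ alone. For each switch $(i,j,v,\sigma)$ and all $x,y\in[B]$, include $(i,(vx,\sigma y))$ exactly when $a_x\in T_y$.

We define one batch for each round $\tau$ from $S$ alone. Its leaf $z$ in copy $i$ is chosen digit by digit:
$$z_j=\pi(\tau_{h+1-j}),\quad\text{where $\pi$ belongs to the switch }(i,\,j,\,z_1\cdots z_{j-1},\,\tau_1\cdots\tau_{h-j}).$$
We say that round $\tau$ *uses* row $\tau_{h+1-j}$ of this switch. Exactly one mark of level $j$ blocks $(z,\tau)$. Its $i$th copy belongs to $\mathcal M$ exactly when this row intersects. Hence the batch is clear if and only if none of the rows used by its round intersects.

Each $\pi$ is a permutation. By induction on $j$, the map $\tau\mapsto(z_1\cdots z_{j-1},\tau_1\cdots\tau_{h+1-j})$ is therefore a bijection of $[B]^h$. So every row is used by exactly one round.

*Step 3: the transcript.* The seed $\omega$ contains the initial random string, the coins for the histories, and separate coins for the batches of Step 2. For each $\tau$, execute its batch on a private copy of the memory left by $X_\tau$. A probe *touches* the run that contains the pair (address probed, $\tau$). Set $o_r=1$ if the answer in the round $\tau$ that uses row $r$ exceeds $D_\tau+\gamma/2$, and $o_r=0$ otherwise.

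The transcript $\Pi$ consists of $\mathbf a$, the bits $o_r$, and the set of touched runs, each with its endpoints and its value. The order of the probes is not recorded. For a fixed input, a history followed by its batch is a fixed sequence with at most $2LB$ insertions. So (H1) gives the required error bounds for the bits $o_r$.

To check the product property, fix $\omega$ and suppose that $\Pi(S,T)=\Pi(S',T')$. Then $S$ and $S'$ have the same $\mathbf a$. Hence $(S,T')$ has the same table as $(S',T')$, and this table contains all the listed runs. Also, $(S,T')$ has the same batches as $(S,T)$. By induction on the probes, these batches read the same values and touch the same runs on the two inputs. Therefore $\Pi(S,T')=\Pi(S,T)$.

*Step 4: entropy.* Under $\nu$ all batches are clear. By (H2), the expected number of touched runs is at most $8L/C$. The list $\mathbf a$ and the bits $o_r$ take $3L$ bits together.

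Given $T$, $\omega$ and $\mathbf a$, the table is known. Cut its runs into blocks of $B^2$. For each block, write a $1$ and an offset for every touched run, and then write a $0$. By (H3), the expected number of blocks is at most $1+(1+16LBt)/B^2\le3L$. This prefix code shows that
$$H(\Pi\mid T,\omega)\le6L+\frac{8L}{C}(2\log B+2)\le\delta L\log B .$$
Without $T$, each run can be written out in $O(w+h\log B)$ bits. Since $h/C=t\le w$,
$$H(\Pi\mid\omega)=O(Lw\log B)\le\delta L\sqrt B .$$
In both displays the last inequality holds once $C$ is large enough. This contradicts Lemma 5.1. ∎

Combining Lemma 5.2 with the three layouts gives our main result.

**Theorem 5.3** *Fix $d\ge2$. Let $M=\epsilon^{-(d-1)/2}$ and $w\ge\log\frac1\epsilon\geq 2$. Consider an $\epsilon$-approximation for points of $G_\epsilon$, either for streams of at most $n$ points or for sliding windows of width $n$. There is a constant $c$, depending only on $d$, such that:*

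1. *Per-operation times $(t_u,t_q)$ satisfy $t_q\ge\min\{n,M\}/w^{ct_u}$.*
2. *If $d\ge3$, amortized times satisfy the same inequality.*
3. *If $d=2$, amortized times satisfy $t_q\ge\min\{n/w^{ct_u},\ M/w^{ct_u^2}\}$.*

**Proof.** On its first $n$ points, a sliding-window algorithm is a streaming algorithm, so we need only treat streams. Let $t=\lceil t_u\rceil$ and $k=\lceil t_q\rceil$. If $t>w$, the stated bounds are at most $1$ for large $c$. So assume $t\le w$, and use the parameters (5).

For statements 1, 2 and 3, take layouts (a), (b) and (c) of Claim 4.1, respectively. The margin is $g=w^{-O(t)}$ in the first two cases and $g=w^{-O(t^2)}$ in the third. In the first case, condition (i) of Lemma 5.2 holds. In the other two, the cost bound in (ii) holds because $2LBt+hBNk\le3LBt$.

By that lemma, either the algorithm does not accept enough points, that is, $2LB>n$, or else $\gamma<10\sqrt d\,\epsilon$. The first alternative gives $k>n/(2hB^{h+1})=n/w^{O(t)}$. The second gives $k=\Omega(g^{d-1}M)$, by Lemma 4.2. Since $t\le2t_u$ and $k\le2t_q$, the theorem follows. ∎

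**Corollary 5.4** *In the setting of Theorem 5.3, let $n\ge M$ and $w=\mathrm{polylog}\frac1\epsilon$. Constant amortized insertion time requires $t_q\ge M/\mathrm{polylog}\frac1\epsilon$. If $t_q\le M^{1-\Omega(1)}$, then*
$$t_u=\Omega\left(\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}\right)$$
*for per-operation times when $d\ge2$, and for amortized times when $d\ge3$. For amortized times when $d=2$, the square root of this bound holds.*

For streams, Theorem 3.1 matches the first statement up to the polylogarithmic factor.

With more precise coordinates, the square root in the planar bound disappears.

**Corollary 5.5** *Consider the exact diameter of at most $n$ points in the plane under insertions, with integer coordinates of absolute value at most $3\cdot2^{\lceil\log^2n\rceil}$. Let $\lceil\log^2n\rceil\le w\le\mathrm{polylog}\,n$. Amortized insertion time $o(\log n/\log\log n)$ requires amortized query time $n^{1-o(1)}$.*

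**Proof.** Rescale the grid and apply statement 3 of Theorem 5.3 with $\epsilon=2^{-\lceil\log^2n\rceil}$. We have $w^{ct_u}=n^{o(1)}$. Also $w^{ct_u^2}=2^{o(\log^2n)}$, so $M/w^{ct_u^2}\ge n$ for large $n$. ∎

Our hard streams have length polynomial in $1/\epsilon$, so one might hope that their cost is only a start-up expense. In a sliding window it can be made to recur. By contrast, on a line two monotone queues maintain even the exact diameter of a window in constant amortized time.

**Theorem 5.6** *Let $d=2$, $n=\lceil\epsilon^{-1/4}\rceil$ and $w\ge\log\frac1\epsilon\geq2$. Suppose that a sliding-window $\epsilon$-approximation of width $n$ on $G_\epsilon$ executes every sequence of $m$ operations at expected cost at most $tm+K$. Here $t\ge1$, and $K$ is any quantity independent of the sequence. Then $t=\Omega\big(\sqrt{\log(1/\epsilon)/\log w}\big)$.*

**Proof.** We may assume that $t$ is an integer. Suppose that $t^2\log w\le c'\log\frac1\epsilon$ for a small constant $c'$. This forces $\epsilon$ to be small and $t\le w$. Take $h$ and $B$ from (5), and let $k=\lfloor n/(2hB^{h+1})\rfloor$. Then $k\ge1$ and $2LB\le n\le4LB$. Layout (c) has margin $g\ge\epsilon^{1/8}$, so $\gamma=\Omega(g^2/n^2)=\Omega(\epsilon^{3/4})$. This exceeds $10\sqrt2\,\epsilon$.

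For a sequence $X$, let $\Psi(X)$ be its expected cost minus $t|X|$. Then $\Psi\le K$. Among the sequences that end with $n$ insertions of the origin, choose $X_0$ with $\Psi(X_0)$ within $1$ of the supremum.

Any continuation $Y$ of $X_0$ can be followed by $n$ more insertions of the origin. By the choice of $X_0$, the expected cost of $Y$ is therefore at most $t(|Y|+n)+1$. If $Y$ has at most $2LB$ insertions and $hBN$ queries, this is at most $8LBt$. During such a $Y$, the window contains all points inserted by $Y$ so far and, apart from them, only the origin.

The algorithm started from the memory left by $X_0$ thus satisfies condition (ii) of Lemma 5.2, a contradiction. ∎

## 6 Future Work

For constant amortized insertion time, we have determined the cell-probe query time of streaming diameter up to polylogarithmic factors, in every fixed dimension $d\ge2$. The other end of the trade-off is not settled. In the plane, with constant query time and cells of $\Theta(\log\frac1\epsilon)$ bits, the amortized insertion time lies between $\Omega\big(\sqrt{\log\frac1\epsilon/\log\log\frac1\epsilon}\big)$ and $O(\log^2\frac1\epsilon)$. The square root comes from the margin $\alpha^{-9h^2}$ in Claim 4.1(c). We do not know whether it reflects a real difference between two and three dimensions.

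## References

[1] P. K. Agarwal and H. Yu. A space-optimal data-stream algorithm for coresets in the plane. In *ACM Symposium on Computational Geometry*, 2007.

[2] S. Alstrup, T. Husfeldt, and T. Rauhe. Marked ancestor problems. In *IEEE Symposium on Foundations of Computer Science*, 1998.

[3] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. *Journal of Computer and System Sciences*, 68(4), 2004.

[4] J. L. Bentley and J. B. Saxe. Decomposable searching problems I: Static-to-dynamic transformation. *Journal of Algorithms*, 1(4), 1980.

[5] T. M. Chan. Faster core-set constructions and data-stream algorithms in fixed dimensions. *Computational Geometry*, 35, 2006.

[6] T. M. Chan and B. S. Sadjad. Geometric optimization problems over sliding windows. *International Journal of Computational Geometry and Applications*, 16, 2006.

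[7] S. Dahlgaard. On the hardness of partially dynamic graph problems and connections to diameter. In *ICALP*, 2016.

[8] J. Feigenbaum, S. Kannan, and J. Zhang. Computing diameter in the streaming and sliding-window models. Manuscript, December 2002. Journal version in *Algorithmica*, 41.

[9] J. Hershberger and S. Suri. Adaptive sampling for geometric problems over data streams. In *ACM Symposium on Principles of Database Systems*, 2004.

[10] Y. K. Ko. Unconditional Boolean dynamic lower bounds from disjointness. arXiv:2610.10904, 2026.

[11] K. G. Larsen, J. Nelson, and H. L. Nguyen. Time lower bounds for nonadaptive turnstile streaming algorithms. In *ACM Symposium on Theory of Computing*, 2015.

[12] K. G. Larsen, J. L. Starup, and J. Steensgaard. Further unifying the landscape of cell probe lower bounds. In *SIAM Symposium on Simplicity in Algorithms*, 2021.

[13] M. Pătraşcu. Unifying the landscape of cell-probe lower bounds. *SIAM Journal on Computing*, 40(3), 2011. arXiv:1010.3783.

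[14] M. Pătraşcu and M. Thorup. Don't rush into a union: Take time to find your roots. In *ACM Symposium on Theory of Computing*, 2011. arXiv:1102.1783.

[15] Y. Wang and Y. Yin. Certificates in data structures. In *ICALP*, 2014.

[16] A. C. Yao. Should tables be sorted? *Journal of the ACM*, 28(3), 1981.
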